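# On the Undecidability of Convergence for Optimal Linear Combination Procedures

Claude

*Autonomous unpublished manuscript*

## Introduction

Decell and Smiley [1] proposed selecting $k$ linear features from $n$ measurements one reflection at a time. A criterion $\Psi$ assigns to each $k\times n$ matrix of rank $k$ a number depending only on its row space. Starting from $[I_k|0]$, step $t$ picks a Householder transformation $H_t$ that maximizes $\Psi([I_k|0]H_tH_{t-1}\cdots H_1)$. They asked whether this ends at an absolute maximum.

Tally [2] used Urysohn's lemma to produce a continuous $\Psi$ for which it does not. He also showed that the least number of reflections carrying a $k$-dimensional subspace $X$ to another one $Y$ is $k-\dim(X\cap Y)$. The maximum is therefore never more than $k$ reflections away.

One might still hope that, for a statistical criterion, success can be predicted from the class statistics, or the length of a successful run bounded. We show that neither is possible in general for the divergence of normal populations when $k\ge2$. This remains so if each step optimizes over $k-1$ reflections at once.

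Fix $p\ge1$. Call $X$ and $Y$ *neighbors* if $\dim(X\cap Y)\ge k-p$, that is, if at most $p$ reflections separate them. A *best neighbor* of $X$ maximizes $\Psi$ among the neighbors of $X$. A *run* is a sequence $X_0,X_1,\dots$ in which each term is a best neighbor of the preceding one. The procedure of [1] is the case $p=1$.

The *divergence* of $m$ normal populations at a subspace $X$ is obtained by applying a $k\times n$ matrix with row space $X$ to the populations and summing the symmetrized Kullback–Leibler divergences of all pairs. It is a constant multiple of the average interclass divergence.

Let $K\subset\mathbb N$ be the halting set of a fixed universal two-counter machine (Definition 2).

**Theorem.** *Let $1\le p<k$. For some $n$ and $m$ there are $m$ distinct normal populations in $R^n$, with mean zero and rational covariance matrices having eigenvalues in $[\frac12,\frac32]$, with the following properties. Their divergence $\Psi$ has a unique maximizer $V^*$. There are a number $\ell<\Psi(V^*)$ and a computable sequence of rational subspaces $X(a)$, $a\in\mathbb N$, with open neighborhoods $\mathcal O(a)$, such that:*

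i) *If $a\in K$, the run from $X(a)$ is unique and reaches $V^*$ in finitely many steps. Every run starting in $\mathcal O(a)$ converges to $V^*$.*

ii) *If $a\notin K$, the run from each point of $\mathcal O(a)$ is unique, does not converge, and satisfies $\Psi(X_t)\le\ell$ for all $t$.*

*If populations may be repeated and the eigenvalue bounds are dropped, we can also have $\ell\le\eta\Psi(V^*)$ for any prescribed $\eta>0$.*

**Corollary.** *Let $1\le p<k$ and $0<\eta<1$. For some fixed $n$ and $m$, no algorithm, given the rational covariance matrices of $m$ mean-zero normal populations in $R^n$ (repetitions allowed), distinguishes the following cases.*

A) *The run from $[I_k|0]$ terminates at the absolute maximum of the divergence. With probability at least $1-\eta$, every run from a uniformly random subspace converges to that maximum.*

B) *The run from $[I_k|0]$ does not converge and never exceeds $\eta$ times the maximum. The same holds with probability at least $1-\eta$ from a uniformly random subspace.*

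*No computable function of the data bounds the number of steps to termination in case A.*

The restriction $p<k$ is necessary, since otherwise one step reaches the maximum. Proposition 2 shows that unequal covariances are also necessary, and that for unique runs the question of success is no harder than the halting problem. Our $n$ and $m$ are large, and the steps are assumed exact. We make no claim about two or three populations or about finite precision.

Nonconvergence of exact coordinate searches goes back to Powell [3]; see also Bolte and Pauwels [4]. Boche, Pohl and Poor [5] show that block coordinate methods for computable objectives can fail to converge effectively. Here the objective is a rational function, so the absolute maximum and each uniquely determined step can be computed exactly. It is the outcome of the run that cannot. Andrade, Frongillo and Piliouras [6] prove undecidability of reachability for replicator dynamics in games.

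We borrow the device of storing counters as exponents in a shrinking vector from work on piecewise affine systems, such as [7]. Locating maxima at cliques is in the spirit of Motzkin and Straus [8]. The new task is to force a global maximization over all neighbors to execute the program.

## Preliminaries

Write $\mathcal S_n^k$ for the manifold of $k$-dimensional subspaces of $R^n$, and $|\cdot|$ for the Euclidean or Frobenius norm. From now on $1\le p<k$ and $s=k-p$.

**Definition 1.** Let $S$ be a set of $k$ coordinates. Let $Z$ be a matrix with columns indexed by $S$ and rows indexed by the other coordinates. Put
$$V_S(Z)=\operatorname{Span}\Big\{e_j+\sum_{r\notin S}Z_{rj}e_r: j\in S\Big\},\qquad V_S=V_S(0).$$
This is a chart of $\mathcal S_n^k$. The subspaces $V_S(Z)$ and $V_S(Z')$ are neighbors exactly when $\operatorname{rank}(Z-Z')\le p$.

**Proposition 1.** Let $\Psi$ be smooth.

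i) If $X_i\to X$, $Y_i\to Y$, and $Y_i$ is a best neighbor of $X_i$, then $Y$ is a best neighbor of $X$.

ii) Every limit point of a run is its own best neighbor and is a critical point of $\Psi$.

*Proof:* The neighbor relation is closed, so $Y$ is a neighbor of $X$. Choose orthogonal $R_i\to I$ with $R_iX=X_i$. For any neighbor $Y'$ of $X$ we have $\Psi(R_iY')\le\Psi(Y_i)$, and i) follows in the limit.

The values along a run increase to a limit, so i) gives the first assertion of ii). In a chart as above centered at the limit point, all matrices of rank one represent neighbors. These matrices span the tangent space, so the gradient vanishes. ∎

**Proposition 2.** Let $\Psi$ be the divergence of normal populations.

i) If the covariances are equal, then $\Psi(X_t)\to\max\Psi$ along every run.

ii) There is an algorithm which, given rational parameters and a rational $X_0$ whose run is unique, halts exactly when $\Psi(X_t)\to\max\Psi$.

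*Proof:* i) After whitening, $\Psi(X)=\operatorname{tr}(CP)$, where $C$ is symmetric and $P$ is the orthogonal projection on $X$. A critical $X$ is spanned by eigenvectors of $C$. If it is not optimal, exchanging one eigenvector improves it. Now apply Proposition 1.

ii) The function $\Psi$ is smooth and semialgebraic over the rationals, so it has finitely many critical values. Quantifier elimination [9] computes these values and each $X_t$. The limit of $\Psi(X_t)$ is a critical value. It is the largest one exactly when some $\Psi(X_t)$ exceeds all the others. ∎

**Proposition 3.** Let $S,S'$ be $k$-sets of coordinates whose intersection $C$ has $s$ elements, and let $\Omega$ be the complement of $S\cup S'$. Suppose $f$ is smooth and
$$f(V_{S'}(Z'))=f(V_{S'})-Q(Z')+O(|Z'|^3),$$
with $Q$ a positive definite quadratic form. Let $\Lambda Z$ minimize $Q(Z')$ subject to $Z'_{\Omega C}=Z_{\Omega C}$.

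Then $V_{S'}$ has a neighborhood in which, for all small $Z$, exactly one neighbor of $V_S(Z)$ maximizes $f$. Its coordinate matrix is $\Lambda Z+O(|Z|^2)$, and its value is $f(V_{S'})-Q(\Lambda Z)+O(|Z|^3)$.

*Proof:* Put $A=S\setminus S'$ and $A'=S'\setminus S$. Let $W$ list the entries of $Z'$ outside $\Omega\times C$. A vector $v$ in $V_S(Z)\cap V_{S'}(Z')$ satisfies
$$v_{A'}=Z_{A'C}v_C+Z_{A'A}v_A,\qquad v_A=Z'_{AC}v_C+Z'_{AA'}v_{A'}.$$
For small $Z,Z'$ these equations have the unique solution $v_A=Mv_C$, $v_{A'}=M'v_C$, where $M,M'$ are analytic in $(Z,W)$ and vanish at the origin. Comparing the coordinates in $\Omega$, we see that the intersection has dimension $s$ exactly when
$$Z'_{\Omega C}=Z_{\Omega C}+Z_{\Omega A}M-Z'_{\Omega A'}M'.$$
The right side depends only on $(Z,W)$ and equals $Z_{\Omega C}+O(|Z|^2+|W|^2)$.

Thus $W$ parametrizes the neighbors of $V_S(Z)$ near $V_{S'}$. On them $f$ equals $f(V_{S'})-Q(Z_{\Omega C},W)$ up to smooth terms of third order. This function is strictly concave in $W$ near the origin. The implicit function theorem gives a smooth maximizer $W(Z)$ whose linear part minimizes $Q$. ∎

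**Definition 2.** A *two-counter machine* has counters $c=1,2$ with values in $\mathbb N$ and a finite list of instructions. One instruction is "halt". Each of the others has one of two forms:

- add 1 to counter $c$ and go to a specified instruction;
- (a *test*) if counter $c$ is zero, go to one specified instruction, and otherwise subtract 1 and go to a second.

By Minsky [10] there is such a machine for which
$$K=\{a:\text{the machine halts when started at its first instruction with counters }(a,0)\}$$
is a complete recursively enumerable set. Fix this machine.

**Definition 3.** For each instruction take a directed path, its *trunk*. For each outcome of an instruction other than "halt", take a directed path, its *branch*, from the end of that instruction's trunk to the beginning of the next instruction's trunk. All these paths have $3s+1$ arcs and are otherwise disjoint. Even with directions ignored, the resulting graph has no cycle of length at most $3s$.

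**Definition 4.** A *window* is a directed path $w=(q_0,\dots,q_s)$ in this graph. Its *successors* are the windows $(q_1,\dots,q_s,q)$.

The last $s+1$ vertices of the halting trunk are the *exit vertices*. A window without exit vertices is *ordinary*. The last $s+2$ windows of the halting trunk are called $w^0,\dots,w^{s+1}$, so that $w^l$ has $l$ exit vertices.

Give each window $w$ its own set $J_w$ of $p-1$ new symbols, and put
$$S_w=\{q_0,\dots,q_s\}\cup J_w .$$
Then $|S_w|=k$. Let $N$ consist of all vertices and all new symbols. Two elements of $N$ are *linked* if they lie in a common $S_w$.

**Proposition 4.** Let $w=(q_0,\dots,q_s)$ and $v\ne w$ be windows.

i) The two ends of $v$ do not both lie in $S_w$. Every arc with both ends in $S_w$ is an arc of $w$.

ii) We have $|S_v\cap S_w|\le s$. If equality holds and $v$ is not a successor of $w$, then either $q_0\in S_v$, or $q_1$ is a vertex of $v$ other than its first.

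iii) Any $k$ pairwise linked elements of $N$ form the set $S_u$ of some window $u$.

*Proof:* Any subgraph with at most $3s$ arcs is a forest. Hence $w$ has no chord, and the common vertices of $v$ and $w$, if any, form a proper subpath of each. This gives i). A common subpath with $s$ vertices is $(q_0,\dots,q_{s-1})$ or $(q_1,\dots,q_s)$, which gives ii).

For iii), a pairwise linked set that meets $J_u$ lies in $S_u$. Otherwise the set consists of vertices, any two of which are joined by a directed path of length at most $s$. Take the longest of these paths. Its ends and any third vertex of the set are pairwise joined by directed paths inside a tree, so all three lie on one directed path. By maximality the third vertex lies between the ends. Thus the longest path contains all $k$ vertices. Since $k\ge s+1$, it is a window and $p=1$. ∎

## Construction of the map $\Psi$

Let $n=4|N|$ and index the coordinates by $N\cup(N\times\{0,1,2\})$. Counter contents $(c_1,c_2)$ will be stored as positive multiples of $(1,2^{c_1},2^{c_2})$. The entries of vectors in $R^3$ and of diagonal $3\times3$ matrices are written $x(i)$ and $D(i)$, for $i=0,1,2$.

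**Definition 5.** A *parent–child pair* $(q,j)$, with its diagonal matrix $D_{qj}$, is one of the following.

- An arc $(q,j)$ with $j$ not an exit vertex. If it is the last arc of a branch that adds 1 to counter $c$, then $D_{qj}(c)=2$ and the other entries are 1. If it is the last arc of a branch that subtracts 1 from counter $c$, then $D_{qj}(c)=1$ and the other entries are 2. Otherwise $D_{qj}=I$.
- The first vertex $q$ of an ordinary window $w$, together with some $j\in J_w$. Here $D_{qj}=2I$.

Each ordinary window $w$ also has a diagonal matrix $T_w$. We put $T_w=I$ unless the last arc of $w$ is the first arc of a branch leaving a test of some counter $c$. For the zero branch, $T_w=\operatorname{diag}(3,1,1)$. For the other branch, $T_w(c)=2$ and the other entries are 1.

**Definition 6.** Write $[r,r']=e_re_{r'}^T+e_{r'}e_r^T$. For small rationals $0<\alpha\le\beta$, let $\mathcal E$ consist of the following matrices, with $i=0,1,2$:

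1. $\frac12e_je_j^T$, for $j\in N$;
2. $\beta[j,l]$, for each linked pair of distinct elements $j,l$;
3. $(\beta/k)e_je_j^T$, for each exit vertex $j$;
4. $\beta T_w(i)\,[q_s,(q_0,i)]$, for each ordinary window $w=(q_0,\dots,q_s)$;
5. $\alpha\big([q,(j,i)]+D_{qj}(i)\,[j,(q,i)]\big)$, for each parent–child pair $(q,j)$.

The populations have mean zero and covariances $I+E$ and $I-E$, for $E\in\mathcal E$.

Types 1–3 will create a peak for each window. Type 4 drives the run forward and performs the tests. Type 5 passes the counters along.

The $m=2|\mathcal E|$ covariances $\Sigma_\nu$ are distinct, sum to $mI$, and have eigenvalues in $[\frac12,\frac32]$ when $\beta\le\frac16$. Let a subscript $X$ denote compression to $X$ in an orthonormal basis. Then
$$\Psi(X)=\frac12\sum_{\mu,\nu}\big(\operatorname{tr}\Sigma_{\mu,X}^{-1}\Sigma_{\nu,X}-k\big)=\frac m2\sum_\mu\big(\operatorname{tr}\Sigma_{\mu,X}^{-1}-k\big)=mF(X),\tag{1}$$
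where
$$F=\sum_{E\in\mathcal E}g_E,\qquad g_E(X)=\sum_{d\ge1}\operatorname{tr}(E_X)^{2d}.$$
We work with $F$, which has the same runs as $\Psi$. Put $\varphi(\rho)=\rho^2/(1-\rho^2)$ and
$$L=k\varphi(\tfrac12)+k(k-1)\varphi(\beta),\qquad h=\tfrac12\varphi'(\tfrac12)+(k-1)\beta\varphi'(\beta),\qquad \delta=\frac{2\alpha^2}{h-2\alpha^2}.$$
We first choose $\beta$ small, and then $\alpha$ small in terms of $\beta$. Besides the requirements in Propositions 5 and 6, we ask that
$$\delta\le\tfrac1{16},\qquad h/(1-4\delta^2)\le h+\tfrac12\beta^2.\tag{2}$$

**Definition 7.** Abbreviate $V_{S_w}$ to $V_w$. In the chart $V_w(Z)$, the entries $\zeta_j(i)=Z_{(j,i),j}$ with $j\in S_w$ are *live*, and all other entries are *idle*.

If $w=(q_0,\dots,q_s)$ is ordinary, Proposition 4 i) shows that each $j\in S_w\setminus\{q_0\}$ has exactly one parent $\pi(j)$ in $S_w$. Within this window we write $D_j=D_{\pi(j)j}$.

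**Proposition 5.** Every $V_S$ with $S\subset N$ is a critical point of $F$. For an ordinary window $w=(q_0,\dots,q_s)$,
$$F(V_w(Z))=L-Q_w(Z)+O(|Z|^3),\tag{3}$$
where
$$Q_w(Z)=h\sum_{j\in S_w}|\zeta_j|^2-2\beta^2|T_w\zeta_{q_0}|^2-2\alpha^2\sum_{j\ne q_0}|\zeta_j+D_j\zeta_{\pi(j)}|^2+\sum_{\text{idle}}h^w_{rj}Z_{rj}^2\tag{4}$$
and $h/2\le h^w_{rj}\le h$. Moreover
$$Q_w(Z)\ge\sum_r\kappa_r\sum_jZ_{rj}^2,\tag{5}$$
where $\kappa_r=h-\beta^2/2$ for rows $r=(j,i)$ with $j\in S_w\setminus\{q_0\}$, and $\kappa_r=h/2$ for all other rows.

*Proof:* Use the orthonormal basis $\binom IZ(I+Z^TZ)^{-1/2}$ of $V_S(Z)$. Each $E\in\mathcal E$ either is supported in $S\times S$ or vanishes there. In the first case
$$g_E(V_S(Z))=g_E(V_S)-\sum_{d\ge1}2d\operatorname{tr}(E_{SS}^{2d}Z^TZ)+O(|Z|^4).$$
In the second case, with $M=E_{S,S^c}$,
$$g_E(V_S(Z))=|MZ+Z^TM^T|^2+O(|Z|^3).$$
Neither expansion has a linear term, so $V_S$ is critical.

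Now let $S=S_w$ with $w$ ordinary. The matrices in the first case are those of types 1 and 2 inside $S$. Together they contribute $L-h|Z|^2$.

In the second case, suppose $M$ has just one nonzero entry, equal to $\mu$ and in position $(j,r)$. The quadratic term is then
$$\mu^2\Big(4Z_{rj}^2+2\sum_{l\ne j}Z_{rl}^2\Big).$$
It contains a live entry only if $r=(l,i)$ with $l\in S$. By Proposition 4 i), this happens only for the type 4 matrices of $w$ itself. Their live terms sum to $2\beta^2|T_w\zeta_{q_0}|^2$.

The only other nonzero $M$ come from type 5 with both $q,j\in S$. The $(q,j)$ and $(j,q)$ entries of $MZ+Z^TM^T$ then equal $\alpha(\zeta_j(i)+D_j(i)\zeta_q(i))$. Every other entry is a multiple of a single idle entry. This proves (4), with $h^w_{rj}\le h$.

Finally, $|MZ+Z^TM^T|^2\le4|MZ|^2$, and each row of $MZ$ is a multiple of one row of $Z$. So in $Q_w$ each row of $Z$ loses at most $O(\beta^2)$ from its coefficient $h$. A row $(j,i)$ with $j\in S_w\setminus\{q_0\}$ occurs only for type 5, and loses at most $O(\alpha^2)$. The constants depend only on the graph and $k$. Small $\beta$, followed by small $\alpha$, gives (5), and hence $h^w_{rj}\ge h/2$. ∎

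**Proposition 6.** Put $V^*=V_{w^{s+1}}$. If $\beta$ is small enough, $F$ has the following properties for all $0<\alpha\le\beta$.

i) Each $V_w$ is a local maximum with negative definite Hessian.

ii) We have $L=F(V_{w^0})<F(V_{w^1})<\dots<F(V_{w^{s+1}})$, and $V^*$ is the only absolute maximizer.

iii) Every best neighbor of a subspace $V_w$ is a subspace $V_v$.

iv) Changing the sign of an exit coordinate leaves $F$ unchanged.

*Proof:* Let $P$ be the projection on $X$. The type 1 part of $F$ satisfies
$$F_0(X)=\sum_{j\in N}\varphi(P_{jj}/2)\le\varphi(\tfrac12)\sum_{j\in N}P_{jj}^2\le k\varphi(\tfrac12).$$
Equality holds exactly at the subspaces $V_S$ with $S\subset N$. At each of them the Hessian of $F_0$ in the chart is $-\varphi'(\frac12)I$.

Put $U_S=\{V_S(Z):|Z|<r_0\}$. Choose $r_0\le1/(8k)$ so small that this Hessian remains negative definite on the closure of $U_S$, and that no point of $U_S$ is a neighbor of $V_{S'}$ when $|S\cap S'|<s$.

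As $\beta\to0$, the difference $F-F_0$ tends to zero with two derivatives, uniformly in $\alpha\le\beta$. For small $\beta$, then, the Hessian of $F$ is negative definite on the closure of each $U_S$, and $F<L$ outside the union of these sets. By Proposition 5, $V_S$ is the unique maximizer in $U_S$. This proves i).

Let $b=\varphi(\beta/k)$. If $S$ contains $n_1$ linked pairs and $n_2$ exit vertices, then
$$F(V_S)=k\varphi(\tfrac12)+2n_1\varphi(\beta)+n_2b .$$
In particular $F(V_{w^l})=L+lb$. Since $kb<2\varphi(\beta)$, Proposition 4 iii) gives $F(V_S)<L$ unless $S$ is some $S_w$. This proves ii). By compactness there is also a $\gamma$ with $0<\gamma\le b$ such that
$$F\le L-\gamma\quad\text{outside }\textstyle\bigcup_wU_{S_w}.\tag{6}$$

A best neighbor of $V_w$ has value at least $L$, so it lies in some $U_{S_v}$. By the choice of $r_0$, $V_v$ is then a neighbor of $V_w$. It is the unique maximizer in $U_{S_v}$, which proves iii).

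Matrices of types 4 and 5 involve no exit coordinate. Changing the sign of such a coordinate therefore sends each $E\in\mathcal E$ to $\pm E$. Since $g_{-E}=g_E$, iv) follows. ∎

The next proposition is needed only for the assertions involving the factor $\eta$.

**Proposition 7.** For each $\eta>0$ there is a positive multiple $\widetilde F$ of the divergence of mean-zero normal populations with rational covariances, repetitions allowed, which satisfies (3)–(5), has properties i)–iv) of Proposition 6, and has $\widetilde F(V^*)\ge L/\eta$.

*Proof:* Choose an integer $M\ge k$ with $2kL/(\eta M)<\gamma$. Rational points are dense in the unit sphere of $V^*$. We can therefore choose $M$ rational unit vectors in $V^*$, any $k$ of them independent, with all $k$ coordinates greater than $1/(2\sqrt k)$. Let $\mathcal U$ consist of their $2^kM$ images under sign changes of these coordinates. A proper subspace of $V^*$ contains at most a fraction $(k-1)/M$ of $\mathcal U$.

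For $0<\tau<1$ define
$$G_\tau(X)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\frac{\varphi(\tau\,u^TPu)}{\varphi(\tau)}.$$
Then $0\le G_\tau\le1=G_\tau(V^*)$. The ratio $\varphi(\tau y)/\varphi(\tau)$ equals $y^2(1-\tau^2)/(1-\tau^2y^2)$. Hence, as $\tau\uparrow1$, $G_\tau(X)$ decreases to the fraction of $\mathcal U$ contained in $X$.

Let $U^*$ be the set $U_S$ centered at $V^*$. By compactness, $G_\tau<k/M$ outside $U^*$ once $\tau$ is close to 1. On the closure of every other $U_S$ we have
$$u^TPu\le1-\frac1{4k}+r_0\le1-\frac1{8k},$$
so there $G_\tau\to0$ with two derivatives.

Take $d$ copies of $\mathcal E$, add the matrices $\tau uu^T$ for $u\in\mathcal U$, and form the covariances $I\pm E$. By (1) their divergence is a positive multiple of
$$\widetilde F=F+\lambda G_\tau,\qquad\lambda=|\mathcal U|\varphi(\tau)/d .$$
For rational $\tau$ close to 1 we can choose $d$ with $L/\eta\le\lambda\le2L/\eta$. Then $\widetilde F(V^*)\ge L/\eta$, and $\lambda G_\tau<\gamma$ outside $U^*$. Taking $\tau$ close enough also keeps the Hessian of $\widetilde F$ negative definite on each $U_S\ne U^*$.

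For ordinary $w$ we have $V_w\perp V^*$, so $G_\tau(V_w(Z))=O(|Z|^4)$. Thus (3)–(5) are unchanged. The function $G_\tau$ is invariant under all coordinate sign changes. This gives iv) and shows that every $V_S$ remains critical. Properties i) and ii) follow, using $\gamma\le b$ and the maximality of $G_\tau$ at $V^*$.

Property iii) is clear when $V^*$ is a neighbor of $V_w$. Otherwise no neighbor of $V_w$ lies in $U^*$. By (6), a best neighbor then lies in some other $U_{S_v}$, and it equals $V_v$ as before. ∎

## The procedure applied to $\Psi$

From here on we use only (2)–(5) and properties i)–iv) of Proposition 6. The letter $F$ may therefore also stand for $\widetilde F$. All parameters are now fixed, and constants in $O(\cdot)$ may depend on them.

**Definition 8.** For a positive vector $x\in R^3$, let $\underline x$ be its least entry and put $\sigma(x)=|x|^3/\underline x^2$. Note that $|x|\le|x|^2/\underline x\le\sigma(x)$.

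Given an ordinary window $w=(q_0,\dots,q_s)$, define vectors $x_j$ for $j\in S_w$ by
$$x_{q_0}=x,\qquad x_j=\delta D_jx_{\pi(j)}.$$
We say that $V_w(Z)$ *represents $(w,x)$ with error $\theta$* if:

- $|\zeta_j(i)-x_j(i)|\le\theta x_j(i)$ for every live entry;
- every idle entry in column $j$ has absolute value at most $\theta\,\underline{x_j}$.

**Proposition 8.** There are positive constants $\theta_0,\sigma_0,C_0$ with the following property. Let $w=(q_0,\dots,q_s)$ be an ordinary window other than $w^0$. Let $X$ represent $(w,x)$ with error $\theta\le\theta_0$, where $\sigma(x)\le\sigma_0$.

If $w$ has one successor, call it $w'$. Otherwise $q_s$ ends the trunk of a test of some counter $c$. In that case assume $x(c)/x(0)\in\{1,2,4,\dots\}$, and let $w'$ be the successor entering the zero branch if this ratio is 1 and the other successor if it is not.

Then $X$ has a unique best neighbor, and it represents $(w',x_{q_1})$ with error $\theta+C_0\sigma(x)$.

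*Proof:* Write $X=V_w(Z)$, $y=x_{q_1}$ and $\sigma=\sigma(x)$. Entrywise, $\delta x\le y\le2\delta x$. Thus $|Z|=O(|x|)$ and $|x|^3=O(\sigma\underline y^2)$. Call $L-F(Y)$ the *deficit* of a subspace $Y$.

By Propositions 1 i) and 6 iii), if $\sigma_0$ is small, every best neighbor $Y$ of $X$ is as close as we please to some $V_v$ with $v=w$ or $|S_v\cap S_w|=s$. Such a $v$ is ordinary because $w\neq w^0$.

For each such $v\ne w$, Proposition 3 supplies a single candidate $Y_v$ near $V_v$. Its coordinates are $\Lambda_vZ+O(|x|^2)$, and its deficit is $Q_v(\Lambda_vZ)+O(\sigma\underline y^2)$. We compare the three kinds of candidate.

Case i) $v$ is a successor of $w$. The common columns are $C=\{q_1,\dots,q_s\}$. The matrix $\Lambda_vZ$ keeps their live entries. By (4), each of its idle entries is either zero or copied from an idle entry in the same column of $Z$.

For $z\in R^3$, the function $h|\zeta|^2-2\alpha^2|\zeta+z|^2$ has its minimum $-h\delta|z|^2$ at $\zeta=\delta z$. Each new column $j\in S_v\setminus C$ has its parent in $C$ and no child in $S_v$. Its live vector is therefore $\delta D_j\zeta_{\pi(j)}$. It follows that
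$$V_v(\Lambda_vZ)\text{ represents }(v,y)\text{ with error }\theta,\tag{7}$$
and that
$$\begin{aligned}Q_v(\Lambda_vZ)={}&h\sum_{j\in C}|\zeta_j|^2-2\beta^2|T_v\zeta_{q_1}|^2-2\alpha^2\sum_{l=2}^s|\zeta_{q_l}+D_{q_l}\zeta_{q_{l-1}}|^2\\&-h\delta\sum_{j\in S_v\setminus C}|D_j\zeta_{\pi(j)}|^2+O(\theta^2\underline y^2).\end{aligned}\tag{8}$$
We have $T_v\ge I$ and $\sum_{j\in C}|x_j|^2\le|y|^2/(1-4\delta^2)$. By (2), the deficit of $Y_v$ is at most
$$\big(h-\tfrac32\beta^2+O(\theta+\sigma)\big)|y|^2.\tag{9}$$

Case ii) $v\ne w$ is not a successor. The matrix $\Lambda_vZ$ again keeps the live entries of the common columns. By Proposition 4 ii) and (5), $Q_v(\Lambda_vZ)$ is at least one of
$$\tfrac h2|\zeta_{q_0}|^2,\qquad(h-\tfrac12\beta^2)|\zeta_{q_1}|^2.$$
Since $|x|\ge8|y|$, the deficit of $Y_v$ is at least
$$\big(h-\tfrac12\beta^2-O(\theta+\sigma)\big)|y|^2.\tag{10}$$

Case iii) $v=w$. Write $Y=V_w(Z')$. Since $F(Y)\ge F(X)$ and $Q_w$ is positive definite, $|Z'|=O(|x|)$. So the deficit of $Y$ is $Q_w(Z')+O(\sigma\underline y^2)$.

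The matrix $Z'-Z$ has rank at most $p$, while $\{q_0,q_1\}\cup J_w$ has $p+1$ elements. Hence $Z'u=Zu$ for some unit vector $u$ supported on this set. Let $\widehat Z$ have live vectors $x_j$ and zero idle entries. Its columns are orthogonal, and column $j$ of $Z-\widehat Z$ has norm $O(\theta)|x_j|$. Therefore $|Zu-\widehat Zu|=O(\theta)|\widehat Zu|$. By (5) and the Cauchy–Schwarz inequality in each row,
$$Q_w(Z')\ge\sum_r\kappa_r(Zu)_r^2\ge(1-O(\theta))\Big(\tfrac h2u_{q_0}^2|x|^2+(h-\tfrac12\beta^2)\sum_{j\ne q_0}u_j^2|x_j|^2\Big).$$
Here $x_{q_1}=y$, and $x_j=2\delta x\ge y$ for $j\in J_w$. So (10) is a lower bound in this case too.

For small $\theta_0$ and $\sigma_0$, (9) is less than (10). Every best neighbor is thus $Y_v$ for a successor $v$.

Suppose there are two successors, $v_0$ entering the zero branch and $v_1$ entering the other. Then $w$ lies in the trunk of the test, so $y=\delta x$. Both new arcs have $D=I$. The displayed terms of (8) therefore agree for $v_0$ and $v_1$, except for the term containing $T_v$. Consequently
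$$F(Y_{v_0})-F(Y_{v_1})=2\beta^2\big(8\zeta_{q_1}(0)^2-3\zeta_{q_1}(c)^2\big)+O\big((\theta^2+\sigma)\underline y^2\big).$$
Let $\theta_0\le1/100$. The expression $8\zeta_{q_1}(0)^2-3\zeta_{q_1}(c)^2$ is at least $3y(0)^2$ if $y(c)=y(0)$, and at most $-3y(0)^2$ if $y(c)\ge2y(0)$. Since $y(0)\ge\underline y$, it determines the sign for small $\theta_0,\sigma_0$.

The unique best neighbor is therefore $Y_{w'}$. Its coordinates differ from those in (7) by $O(|x|^2)=O(\sigma\underline x)$. All entries of the vectors attached to $(w',y)$ by Definition 8 are at least $\delta^{s+1}\underline x$. The error thus increases by $O(\sigma)$. ∎

*Proof of the Theorem:* We may take $\theta_0$ rational. Let $w$ be the first window of the trunk of the first instruction. For a small rational $\varepsilon>0$, independent of $a$, put
$$x=\varepsilon8^{-a}(1,2^a,1).$$
Then $\sigma(x)\le6\varepsilon$. Let $X(a)=V_w(\widehat Z_a)$ represent $(w,x)$ with error zero. Let $\mathcal O(a)$ consist of the $V_w(Z)$ for which every entry of $Z-\widehat Z_a$ has absolute value less than
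$$\rho_a=\tfrac12\theta_0\delta^s\varepsilon8^{-a}.$$
Both $\widehat Z_a$ and $\rho_a$ are rational and computable from $a$. Every point of $\mathcal O(a)$ represents $(w,x)$ with error $\theta_0/2$.

Start a run in $\mathcal O(a)$ and apply Proposition 8 repeatedly. Each step replaces $x$ by $\delta Dx$, where $D$ belongs to the arc traversed by the first vertex of the window. By (2),
$$\sigma(\delta Dx)\le8\delta\,\sigma(x)\le\sigma(x)/2 .$$
The errors added over all steps total at most $12C_0\varepsilon$. If $6\varepsilon\le\sigma_0$ and $12C_0\varepsilon\le\theta_0/2$, the smallness hypotheses therefore hold at every step.

By Definition 5 and induction, whenever the first vertex of the window is on a trunk, $x$ is proportional to $(1,2^{c_1},2^{c_2})$, where $(c_1,c_2)$ are the counters on arrival at that instruction. So the hypothesis at each test holds, and the correct branch is taken. The window follows the computation of the machine, with every step uniquely determined, for as long as it has not reached $w^0$.

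Suppose $a\notin K$. Then $X_t=V_{w_t}(Z_t)$ for all $t$, with $w_t$ ordinary and $|Z_t|=O(2^{-t}\varepsilon)$. For small $\varepsilon$, (3) gives $F(X_t)\le L$. The subspaces $V_{w_t}$ come from a finite set and consecutive ones differ, so the run does not converge. This proves ii), with $\ell$ the value of $\Psi$ corresponding to $F=L$.

Suppose $a\in K$. The run then reaches $V_{w^0}(Z)$ with $|Z|=O(\varepsilon)$. For $0\le l\le s$, the only other windows sharing $s$ symbols with $w^l$ are the two next to it on the halting trunk. By Proposition 6, the only best neighbor of $V_{w^l}$ is $V_{w^{l+1}}$. Propositions 1 i) and 3 show that, for small $\varepsilon$, the next $s+1$ steps are unique and lead to
$$X_T=V_{w^{s+1}}(Z'),\qquad|Z'|=O(\varepsilon).$$
The point $V^*$ is the unique maximizer and an isolated critical point. For small $\varepsilon$ it is therefore the only critical point with value at least $F(X_T)$. By Proposition 1 ii), every continuation of the run converges to $V^*$.

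If $X_0=X(a)$, more is true. Changing the sign of an exit coordinate $j$ fixes $X_0$ and preserves both $F$ and the neighbor relation. By uniqueness it fixes $X_1,\dots,X_T$. In the chart of $w^{s+1}$ it negates column $j$, so this column of $Z'$ is zero. Thus $X_T$ contains $e_j$ for all $s+1$ exit vertices $j$ and is a neighbor of $V^*$. Hence $X_t=V^*$ for all $t>T$, which proves i).

Using $\widetilde F$ from Proposition 7 gives the last assertion. ∎

*Proof of the Corollary:* Use the populations of the Theorem with $\ell\le\eta\Psi(V^*)$, and let $S_0$ consist of the first $k$ coordinates. Choose an integer $R$ such that, with probability at least $1-\eta$, a uniformly random subspace is $V_{S_0}(W)$ with all entries of $W$ less than $R$ in absolute value.

Let $w$ be the initial window. Let $A_a$ be the rational matrix
$$\begin{pmatrix}I&0\\ \widehat Z_a&(\rho_a/R)I\end{pmatrix},$$
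with its block rows assigned to $S_w$ and its complement. Then
$$A_aV_{S_0}(W)=V_w(\widehat Z_a+\rho_aW/R).$$
The covariances $A_a^T\Sigma_\nu A_a$ are computable from $a$, and their divergence at $X$ is $\Psi(A_aX)$. An invertible linear map preserves the neighbor relation, so $A_a$ carries runs for the new populations to runs for the old ones. The new populations are in case A if $a\in K$ and in case B if $a\notin K$. An algorithm distinguishing the cases would decide $K$.

In case A the run takes at least as many steps as the machine. A computable bound on its length would therefore also decide $K$. ∎
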